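# The Full Law of the Phase Transition of Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex recovery from Gaussian measurements passes abruptly from failure to success as measurements are added. For total variation (TV) minimization, Zhang, Xu, Cai and Lai located this transition by minimizing a mean square distance over one tuning parameter. The location alone does not say how likely recovery is with a given number of measurements. In this paper, we extend their theorem from the mean of the transition to its whole generating function, with an error of at most one measurement. The extension holds for every finite convex penalty and determines the error exponents on both sides of the transition. For one-dimensional TV, we also give an exact formula for the recovery probability of every nonconstant signal. For random jumps of any density, we obtain the phase transition curve, the Gaussian window around it, and both error exponents. The proofs combine a heat flow argument with the geometry of the taut string.

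## I. Introduction

A structured signal $x\in\mathbb R^n$ can often be recovered from few linear measurements by minimizing a convex penalty $f$. Given an $m\times n$ matrix $A$ with independent standard Gaussian entries, one solves
$$\min_{x'} f(x')\quad\text{s.t.}\quad Ax'=Ax. \tag{1}$$
Let $P_m$ be the probability that $x$ is the unique solution. It rises from almost zero to almost one as $m$ crosses the statistical dimension $\delta$ of the descent cone of $f$ at $x$ [1]. For $\ell_1$ minimization much more is known. Polytope angle formulas give $P_m$ exactly and lead to its exponential rates away from the transition [2], [3].

The TV penalty $f(x)=\sum_{i<n}|x_{i+1}-x_i|$ is the standard choice for piecewise constant signals, and its multidimensional versions are widely used in imaging [4]. It couples neighboring coordinates, so the $\ell_1$ calculations do not carry over. Our study of $P_m$ starts from two earlier lines of work.

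First, Zhang, Xu, Cai and Lai [5] identified the location of the TV transition. With $g$ a standard Gaussian vector, they stated that
$$\delta\le \min_{\lambda\ge0}\mathbb E\,\mathrm{dist}(g,\lambda\partial f(x))^2\le\delta+6 .\tag{2}$$
The middle term is a denoising risk, which Donoho, Johnstone and Montanari [6] had evaluated by simulation. Other bounds on the gap in (2) appear in [1], [7], [8]. All of these results concern a mean.

Second, conic integral geometry expresses $P_m$ through an integer random variable $V$ with mean $\delta$. Concentration inequalities for $V$ were proved in [1], [9], and a central limit theorem in [10]. These general results do not identify the error exponents of a given penalty, and they do not evaluate the law of $V$ for TV.

Our main contribution is that tuning the single parameter $\lambda$ captures the whole generating function of $V$. We prove the following.

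- For every $q>0$, an optimally tuned exponential moment of $\mathrm{dist}(g,\lambda\partial f(x))^2$ lies between $\mathbb Eq^V$ and $\mathbb Eq^{V+1}$ (Theorem 1). Inequality (2) follows from the first-order term at $q=1$.
- This gives upper and lower bounds on $1-P_m$ and $P_m$ that match up to a factor $2$ and a shift of $4\sqrt m+O(1)$ measurements, however small these probabilities are (Theorem 2).
- For one-dimensional TV, the exponential moment, the middle term of (2), and $P_m$ itself have exact formulas (Theorem 3).
- In the proportional regime considered in [5], these formulas give the curve, the width and the error exponents of the transition (Theorem 4).

Theorems 1 and 2 hold for any finite convex $f$, including isotropic and anisotropic TV for images and TV on graphs.

The closest earlier work on exponents that we know of is Stojnic's [3]. For $\ell_1$ minimization, he derived upper bounds from exponential moments and matched them against the angle formulas. Our matching lower bounds need no angle formula. Earlier explicit results for one-dimensional TV [11]–[14] are upper or lower bounds on the location of the transition.

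Section II collects the background. Section III contains the results and their proofs, and Section IV concludes.

## II. Background

### A. Definitions and Notations

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and $x$ is not a minimizer of $f$. For TV, this means that $x$ is not constant. The subdifferential $\partial f(x)$ is then compact and convex, and it does not contain $0$. The cone $\mathcal K=\bigcup_{\lambda\ge0}\lambda\partial f(x)$ is closed. Its polar $\mathcal C$ is the closure of the descent cone and is not a subspace.

Let $g\sim\mathcal N(0,I_n)$. We write $|\cdot|$ for the Euclidean norm, and $\phi,\Phi$ for the standard normal density and distribution function. Put
$$J_\lambda=\mathrm{dist}(g,\lambda\partial f(x))^2,\qquad J=\mathrm{dist}(g,\mathcal K)^2=\min_{\lambda\ge0}J_\lambda,$$
$$\delta=\mathbb EJ,\qquad D_*=\min_{\lambda\ge0}\mathbb EJ_\lambda .$$
The parameters $q>0$ and $\xi<1$ are always related by $\xi=1-q^{-2}$. For $\xi\ne0$, define
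$$\mathcal E_\xi[X]=\xi^{-1}\log\mathbb Ee^{\xi X}.$$
This is increasing in $X$ for either sign of $\xi$.

Prékopa's theorem [15] states that marginals of log-concave functions are log-concave. The following fact is a consequence of that theorem when $\xi<0$, and of Hölder's inequality when $\xi>0$.

**Fact 1.** If $\psi(p,g)$ is jointly convex and $\mathcal E_\xi[\psi(p,g)]$ is finite, then $\mathcal E_\xi[\psi(p,g)]$ is convex in $p$.

### B. Phase Transition Based on Intrinsic Volumes [1], [9]

Let $V\in\{0,\dots,n\}$ be distributed according to the conic intrinsic volumes of $\mathcal C$. If $\mathcal K$ is polyhedral, $\mathbb P(V=k)$ is the probability that the projection of $g$ onto $\mathcal K$ lies in the relative interior of a face of dimension $n-k$.

By the master Steiner formula [9], $J$ has the law of a chi-square variable with $V$ degrees of freedom. Hence
$$\mathbb Ee^{\xi J/2}=\mathbb Eq^V,\qquad \delta=\mathbb EV.\tag{3}$$
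The conic Crofton and Gauss–Bonnet formulas and the interlacing inequality [1, Sec. 5] give, for $1\le m\le n$,
$$P_m=2\sum_{j\ge0}\mathbb P(V=m-1-2j),\tag{4}$$
$$\mathbb P(V\le m-1)\le P_m\le \mathbb P(V\le m).\tag{5}$$
As in [1], replacing the descent cone by its closure affects only a null event.

### C. Phase Transition for TV Minimization [5], [6]

The argument in [5] verifies the weak decomposability condition of Foygel and Mackey and applies their Proposition 1 [7]. That proposition compares unsquared distances (see its restatement in [8]), so the argument supports (2) with an error of order $\sqrt\delta$. Theorem 1 below implies (2) as stated.

We will use the splitting of the TV risk into constant pieces, as in [6]. Let $i_1<\dots<i_s$ be the indices with $x_{i+1}\ne x_i$, and set $i_0=0$, $i_{s+1}=n$. The $j$th *plateau* is $\{i_j+1,\dots,i_{j+1}\}$, and its length is $\ell_j$. Put $a=2\lambda$ and
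$$c_0=c_n=a/2,\qquad c_i=a\,\mathbf 1\{x_{i+1}<x_i\}\quad(0<i<n).$$
The subgradients of TV are the vectors $(p_{i-1}-p_i)_{i=1}^n$ with $p_0=p_n=0$ and $p_i\in\partial|\cdot|(x_{i+1}-x_i)$. Substitute $z_i=\lambda(1-p_i)$. Then $\lambda\partial f(x)$ consists of the vectors $(z_i-z_{i-1})_i$ with all $z_i\in[0,a]$ and $z_{i_j}=c_{i_j}$. Thus $J_\lambda$ is a sum of independent terms,
$$J_\lambda=\sum_{j=0}^sF_{\ell_j}(c_{i_j},c_{i_{j+1}}),\tag{6}$$
where, numbering coordinates within a plateau,
$$F_\ell(u,v)=\min\Big\{\sum_{i=1}^\ell\theta_i^2:\ \theta_i=g_i-z_i+z_{i-1},\ z_0=u,\ z_\ell=v,\ z_i\in[0,a]\Big\}.\tag{7}$$
This is the taut string problem [16]. Its objective is strictly convex in $z_1,\dots,z_{\ell-1}$, with partial derivatives $2(\theta_{i+1}-\theta_i)$. So a feasible $z$ is the unique minimizer if and only if, for $0<i<\ell$,
$$\theta_{i+1}>\theta_i\ \Rightarrow\ z_i=0,\qquad \theta_{i+1}<\theta_i\ \Rightarrow\ z_i=a.\tag{8}$$

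### D. Central Issue and Our Approach

By (3) and (4), the exponential moments of $J$ determine $P_m$. The difficulty is that the minimizing $\lambda$ in $J=\min_\lambda J_\lambda$ depends on $g$, which destroys the independence in (6). We therefore choose $\lambda$ before seeing $g$, and define
$$Z_\lambda(q)=\mathbb Ee^{\xi J_\lambda/2},\qquad Z(q)=\begin{cases}\inf_{\lambda\ge0}Z_\lambda(q),&q\ge1,\\ \sup_{\lambda\ge0}Z_\lambda(q),&q\le1.\end{cases}\tag{9}$$
The issue is how much this choice costs, including in rare events.

We reveal $g$ gradually and retune $\lambda$ at every instant. Retuning changes a bounded Hessian by a matrix of rank one, so the total cost does not depend on $n$. Heat flow interpolation of this general kind is a standard tool for Gaussian inequalities; see Borell [17].

## III. Main Result

### A. The Generating Function of the Transition

**Lemma 1.** For every $\xi<1$ with $\xi\ne0$,
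$$0\le\inf_{\lambda\ge0}\mathcal E_\xi[J_\lambda/2]-\mathcal E_\xi[J/2]\le-\frac{\log(1-\xi)}{2\xi}.\tag{10}$$

*Proof.* The left inequality holds because $J\le J_\lambda$. We prove the right one in five steps. Gradients and Laplacians are taken in $y$.

*Step 1: smoothing.* Let $h(\lambda,y)=\frac12\mathrm{dist}(y,\lambda\partial f(x))^2$. The set $\{(\lambda,w):\lambda\ge0,\ w\in\lambda\partial f(x)\}$ is convex, so $h$ is jointly convex. Moreover,
$$\tfrac12|y|^2-h(\lambda,y)=\max_{w\in\lambda\partial f(x)}\big\{\langle y,w\rangle-\tfrac12|w|^2\big\}$$
is convex in $y$.

Fix $0<\gamma<1$. Let $(\nu,\zeta)$ have a smooth density supported in $[0,1]\times\{|\zeta|\le1\}$, with $\mathbb E\zeta=0$. Put
$$\bar h(\lambda,y)=\mathbb Eh(\lambda+\gamma\nu,\,y+\gamma\zeta).$$
This function is nonnegative, is smooth for $\lambda>0$, and keeps both convexity properties. Locally uniformly in $\lambda$, it is at most $\frac12(|y|+C)^2$, and each of its derivatives is $O(1+|y|^2)$.

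For $0\le t\le1$ and $\lambda>0$, define
$$H(t,\lambda,y)=\mathcal E_\xi[\bar h(\lambda,y+\sqrt t\,g)]+\gamma(\lambda+1/\lambda).$$
Since $\xi<1$, the function $H$ is finite and continuous, and it is smooth for $0<t<1$. Also $e^{\xi H}$ solves the heat equation, so
$$\partial_tH=\tfrac12\Delta H+\tfrac\xi2|\nabla H|^2.\tag{11}$$

*Step 2: bounds on the Hessian.* By Fact 1, $H$ is jointly convex in $(\lambda,y)$, and $\partial_\lambda^2H\ge2\gamma/\lambda^3>0$.

Fix $t$ and $\lambda$. Put $\beta=(1-\xi t)^{-1}$ and $\psi(y)=\frac12|y|^2-\bar h(\lambda,y)$. Completing the square in the Gaussian integral gives
$$H=\text{const}+\tfrac\beta2|y|^2-\mathcal E_{-\xi}\big[\psi(\beta y+\sqrt{\beta t}\,g)\big].$$
The subtracted term is convex in $y$, again by Fact 1. Hence
$$0\preceq\nabla^2H\preceq\beta I.\tag{12}$$

*Step 3: retuning.* Let $U(t,y)=\min_{\lambda>0}H(t,\lambda,y)$. The minimizer exists because $H\ge\gamma(\lambda+1/\lambda)$, and it is unique. The function $U$ is continuous, and by the implicit function theorem it is smooth for $0<t<1$. At the minimizer, with $b=\nabla\partial_\lambda H$,
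$$\partial_tU=\partial_tH,\qquad\nabla U=\nabla H,\qquad\nabla^2U=\nabla^2H-\frac{bb^T}{\partial_\lambda^2H}.$$
Joint convexity gives $\nabla^2U\succeq0$. By (12), the matrix $bb^T/\partial_\lambda^2H$ is therefore at most $\beta I$. It has rank at most one, so its trace $R$ satisfies $0\le R\le\beta$. Using (11), we get
$$(\partial_t-\tfrac12\Delta)\,e^{\xi U}=\tfrac\xi2R\,e^{\xi U}.$$

*Step 4: integration.* We have $U\ge0$, $\ 0\preceq\nabla^2U\preceq\beta I$, and $U(t,0)\le H(t,1,0)\le C$. It follows that $|\nabla U(t,0)|^2\le2\beta C$. Thus, uniformly in $t$,
$$U\le\tfrac\beta2|y|^2+C(1+|y|),\qquad|\nabla U|^2+|\partial_tU|\le C(1+|y|^2).$$
When $\xi>0$ we have $\beta(1-t)\le1$. So at $y=\sqrt{1-t}\,g$, the function $e^{\xi U}$ and the derivatives used above are bounded by the integrable function
$$C\exp\big(\tfrac12\max(\xi,0)|g|^2+C|g|\big).$$
Therefore $\varphi(t)=\mathbb E\exp\{\xi U(t,\sqrt{1-t}\,g)\}$ is continuous on $[0,1]$. On $(0,1)$ we may differentiate it and integrate by parts, which gives $\varphi'=\frac\xi2\mathbb E[Re^{\xi U}]$. Hence
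$$\xi^{-1}(\log\varphi)'\le\frac1{2(1-\xi t)}.$$
Integration over $[0,1]$ yields
$$U(1,0)\le\mathcal E_\xi[U(0,g)]-\frac{\log(1-\xi)}{2\xi}.\tag{13}$$

*Step 5: removing the smoothing.* Jensen's inequality gives $\bar h(\lambda,y)\ge h(\lambda+\gamma\mathbb E\nu,y)$. So $U(1,0)\ge\inf_\lambda\mathcal E_\xi[J_\lambda/2]$. On the other side, with $C$ independent of $\gamma$,
$$U(0,y)\le\inf_{\lambda>0}\Big\{\tfrac12\big(\mathrm{dist}(y,\lambda\partial f(x))+C\gamma\big)^2+\gamma(\lambda+1/\lambda)\Big\}.$$
The right side is at most $\frac12(|y|+C')^2+2$, and it decreases to $\frac12\mathrm{dist}(y,\mathcal K)^2$ as $\gamma\downarrow0$. Dominated convergence in (13) proves (10). ∎

The main theorem now follows.

**Theorem 1.** For every finite convex $f$ and every $x$ that does not minimize $f$,
$$\begin{aligned}\mathbb Eq^V&\le Z(q)\le\mathbb Eq^{V+1}&&(q\ge1),\\ \mathbb Eq^{V+1}&\le Z(q)\le\mathbb Eq^V&&(0<q\le1).\end{aligned}\tag{14}$$
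Neither of the shifts $0$ and $1$ can be improved uniformly in $q$, even for one-dimensional TV.

*Proof.* The case $q=1$ is trivial. Otherwise, (9) and (3) give
$$\log Z(q)=\xi\inf_\lambda\mathcal E_\xi[J_\lambda/2],\qquad\log\mathbb Eq^V=\xi\,\mathcal E_\xi[J/2].$$
Also $-\frac12\log(1-\xi)=\log q$. Multiplying (10) by $\xi$ proves (14).

For the last claim, take TV at a signal with no two equal neighbors. Then $\partial f(x)=\{w\}$ and $Z_\lambda(q)=q^ne^{(q^2-1)\lambda^2|w|^2/2}$, so $Z(q)=q^n$. The variable $V$ is uniform on $\{n-1,n\}$. Hence
$$\log_q\frac{Z(q)}{\mathbb Eq^V}=\log_q\frac{2q}{1+q},$$
which tends to $1$ as $q\to0$ and to $0$ as $q\to\infty$. ∎

For $\xi>0$, Jensen's inequality gives $\mathcal E_\xi[J_\lambda/2]\ge\mathbb EJ_\lambda/2$. Letting $\xi\downarrow0$ in (10) thus gives $0\le D_*-\delta\le1$, which contains (2).

To pass from (14) to probabilities, let $\mathbb P_q$ be the tilted law $\mathbb P_q(V=k)=q^k\mathbb P(V=k)/\mathbb Eq^V$, and let $\mu(q)$ be its mean. The case $q=1$ of the next lemma is in [9]. Log-concavity was used in a related way for Euclidean intrinsic volumes in [18].

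**Lemma 2.** For every $q>0$, $\ \mathrm{Var}_q(V)\le2\mu(q)$.

*Proof.* For $\alpha>0$, the function
$$\Psi(\alpha,y)=\min\big\{|y_1|^2/\alpha+|y_2|^2:\ y_1\in\mathcal C,\ y_2\in\mathcal K,\ y_1+y_2=y\big\}$$
is jointly convex. Any admissible pair has $|y_1|\ge\mathrm{dist}(y,\mathcal K)$ and $|y_2|\ge\mathrm{dist}(y,\mathcal C)$. Moreau's orthogonal decomposition attains both bounds, so
$$\Psi(\alpha,y)=|y|^2-(1-1/\alpha)\,\mathrm{dist}(y,\mathcal K)^2.$$
By (3), $\mathbb E\alpha^{V/2}=(2\pi)^{-n/2}\int e^{-\Psi/2}dy$. This is log-concave in $\alpha$ by Prékopa's theorem. At $\alpha=q^2$ we obtain
$$0\ge\alpha^2\frac{d^2}{d\alpha^2}\log\mathbb E\alpha^{V/2}=\tfrac14\mathrm{Var}_q(V)-\tfrac12\mu(q).\qquad∎$$

Define
$$I_+(r)=\sup_{q\ge1}\{r\log q-\log Z(q)\},\qquad I_-(r)=\sup_{0<q\le1}\{r\log q-\log Z(q)\}.$$

**Theorem 2.** Let $2\le m\le n$, $\ m^+=(\sqrt{m+2}+2)^2$ and $m^-=(\sqrt m-2)^2-1$. Under the assumptions of Theorem 1,
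$$\tfrac12e^{-I_+(m^+)}\le1-P_m\le e^{-I_+(m)},\tag{15}$$
$$\tfrac12e^{-I_-(m^-)}\le P_m\le e^{-I_-(m+1)}.\tag{16}$$

*Proof.* By (5), Markov's inequality and (14),
$$1-P_m\le Z(q)q^{-m}\quad(q\ge1),\qquad P_m\le Z(q)q^{-m-1}\quad(q\le1).$$
These are the upper bounds.

For the lower bounds, Lemma 2 and Chebyshev's inequality give
$$\mathbb P_q\big(|V-\mu(q)|\le2\sqrt{\mu(q)}\big)\ge\tfrac12.$$
The function $\mu$ is continuous and increases from the smallest to the largest value of $V$.

For (15), let $\mu_0=(\sqrt{m+2}+1)^2$. Then $\mu_0-2\sqrt{\mu_0}=m+1$ and $\mu_0+2\sqrt{\mu_0}=m^+-1$.

*Case 1:* $\mu(1)\ge\mu_0$. Then $1-P_m\ge\mathbb P(V\ge m+1)\ge\frac12$, and $I_+\ge0$.

*Case 2:* $\mu(q)=\mu_0$ for some $q>1$. Undoing the tilt and using (14),
$$1-P_m\ge\mathbb P(m+1\le V\le m^+-1)\ge\tfrac12q^{1-m^+}\mathbb Eq^V\ge\tfrac12q^{-m^+}Z(q).$$

*Case 3:* Neither holds. Then $V\le\mu_0$ almost surely, so $Z(q)\le q^{\mu_0+1}$ for $q\ge1$, and $I_+(m^+)=\infty$.

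For (16), let $\mu_0=(\sqrt m-1)^2$. Now $\mu_0+2\sqrt{\mu_0}=m-1$ and $\mu_0-2\sqrt{\mu_0}=m^-$. If $\mu(1)\le\mu_0$, then $P_m\ge\frac12$. If $\mu(q)=\mu_0$ for some $q<1$, then
$$P_m\ge\mathbb P(m^-\le V\le m-1)\ge\tfrac12q^{-m^-}\mathbb Eq^V\ge\tfrac12q^{-m^-}Z(q).$$
Otherwise $V\ge\mu_0>m^-$ almost surely, so $Z(q)\le q^{\mu_0}$ for $q\le1$, and $I_-(m^-)=\infty$. ∎

### B. Exact Formulas for TV Minimization

From now on $f$ is one-dimensional TV. For $a>0$ and $u,v\in[0,a]$, define the kernels of a Gaussian walk confined to $[0,a]$:
$$\phi_1(u,v)=\phi(v-u),\qquad\phi_{k+1}(u,v)=\int_0^a\phi_k(u,z)\phi(v-z)\,dz.$$
Given a function $\chi(k,t,d)$, put
$$w_k(u,v;t)=k\,\phi_k(u,v)\,\chi\big(k,t,(v-u)/a\big).$$

A *pattern* for (7) consists of positive integers with $k_1+\dots+k_N=\ell$ and values $u_1,\dots,u_{N-1}\in\{0,a\}$. Set $u_0=u$ and $u_N=v$. Let $T\subset\mathbb R^N$ be the set on which, for $0<r<N$, we have $t_{r+1}>t_r$ if $u_r=0$ and $t_{r+1}<t_r$ if $u_r=a$. Define
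$$Y_\ell(u,v)=\sum_{\text{patterns}}\int_T\prod_{r=1}^Nw_{k_r}(u_{r-1},u_r;t_r)\,dt,\qquad Y=\prod_{j=0}^sY_{\ell_j}(c_{i_j},c_{i_{j+1}}).\tag{17}$$

Evaluating (17) takes only one-dimensional integrals and no enumeration of patterns. Splitting off the last factor shows that $Y_\ell(u,v)=\int_{\mathbb R}y_\ell(v;t)\,dt$, where
$$y_\ell(v;t)=w_\ell(u,v;t)+\sum_{k=1}^{\ell-1}\Big[w_k(0,v;t)\int_{-\infty}^ty_{\ell-k}(0;\tau)\,d\tau+w_k(a,v;t)\int_t^\infty y_{\ell-k}(a;\tau)\,d\tau\Big].$$

On $L^2[0,a]$, we also use the functions and operators
$$Q_r(u)=\Phi(r-u),\qquad(K_t\psi)(u)=\int_0^a\phi(v-u-t)\psi(v)\,dv.$$
Note that $\|K_t\|\le1$.

**Theorem 3.** Let $x\in\mathbb R^n$ be nonconstant, and let $a=2\lambda>0$.

(i) With $\chi=\exp\big(-kt^2/(2q^2)-atd\big)$,
$$\mathbb Ee^{\xi F_\ell(u,v)/2}=Y_\ell(u,v),\qquad Z_\lambda(q)=Y.$$

(ii) With $\chi=q\exp(-kt^2/2+\mathrm i\omega td+\eta d^2/k)$,
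$$\sum_{k=0}^{n-1}\mathbb P(V=k)\,q^{k+1}=\frac1{2\pi}\int_0^\infty\!\!\int_{\mathbb R}\frac{\partial Y}{\partial\eta}\Big|_{\eta=0}\,d\omega\,da.\tag{18}$$
Together with (4), this gives $P_m$ exactly for every $1\le m\le n$.

(iii) The mean square distance is
$$\mathbb EJ_\lambda=n+\sum_{i=1}^n(c_i-c_{i-1})^2-2\sum_{(i,j)}\int_{\mathbb R}\big\langle Q_{c_i+t},K_t^{\,j-i-2}Q_{c_j-t}\big\rangle\,dt,\tag{19}$$
where the last sum is over pairs with $0\le i\le j-2\le n-2$ and $x_{i+1}=\dots=x_j$.

*Proof.* (i) Split the optimal $\theta$ in (7) into maximal constant runs, with lengths $k_r$ and values $t_r$. By (8), the data $g$ correspond bijectively to a pattern, a point $t\in T$, and free values $z_i\in[0,a]$ inside the runs.

Consider a run of length $k$ and value $t$, on which $z$ goes from $u'$ to $v'$. There $g_i=t+z_i-z_{i-1}$. The map from $t$ and the $k-1$ free coordinates to $g$ has Jacobian $k$. Moreover,
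$$e^{\xi kt^2/2}\prod_i\phi(g_i)=e^{-kt^2/(2q^2)-t(v'-u')}\prod_i\phi(z_i-z_{i-1}).$$
Integrating out the free coordinates gives $w_k(u',v';t)\,dt$. Multiplying over runs and summing over patterns proves the first identity. The second follows from (6).

(ii) The cone $\mathcal K$ is the image of the feasible pairs $(a,z)$ under the map to $(z_i-z_{i-1})_i$. This linear map is injective, because the sum of the image over the first plateau is $\pm a/2$. So for $g\notin\mathcal C$, the projection of $g$ onto $\mathcal K$ corresponds to a unique pair with $a>0$. That pair is characterized by (8) on each plateau, together with orthogonality of $\theta$ to the projection.

Number the runs of all plateaus consecutively by $r=1,\dots,N$, and put $d_r=(u_r-u_{r-1})/a$. Orthogonality reads
$$L:=\sum_rt_rd_r=0.$$
Fix a pattern on every plateau, recorded by the numbers $k_r$ and $d_r$, and let $T$ be the product of the corresponding regions. Outside a null set, the $n-N$ free coordinates lie in $(0,a)$. The projection then lies in the relative interior of a face of dimension $n-N+1$. So these patterns contribute to $\mathbb P(V=N-1)$.

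With $g$ held fixed, $\partial t_r/\partial a=-d_r/k_r$. Hence the linear map $(a,t,z_{\rm free})\mapsto(g,L)$ has Jacobian $(\prod_rk_r)\sum_rd_r^2/k_r$. Integrate the Gaussian density over $L=0$ as in (i), noting that $e^{-aL}=1$ there. The probability of the chosen patterns is
$$\varrho(0)\,\Big(\sum_r\frac{d_r^2}{k_r}\Big)\int_0^\infty\prod_rk_r\phi_{k_r}(u_{r-1},u_r)\,da,$$
where $\varrho$ is the density of $L$ under the measure $\mathbf 1_T\prod_re^{-k_rt_r^2/2}\,dt$.

Under this measure, the $k_r$-weighted mean of the $t_r$ on the first plateau is Gaussian and independent of the remaining coordinates, since $T$ constrains only differences within plateaus. That mean enters $L$ with coefficient $\pm\frac12$. So $\varrho$ is a Gaussian convolution, and Fourier inversion gives
$$\varrho(0)=\frac1{2\pi}\int_{\mathbb R}\int_T\prod_re^{-k_rt_r^2/2+\mathrm i\omega t_rd_r}\,dt\,d\omega.$$
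Finally, $q^N\sum_rd_r^2/k_r$ is the derivative of $\prod_r(qe^{\eta d_r^2/k_r})$ at $\eta=0$. Summing over the finitely many patterns proves (18).

(iii) We count crossings of the taut string with straight lines. Related crossing identities and linear drifts are used for continuous paths in [19], [20].

Work on one plateau, where $c=(u,0,\dots,0,v)$ is feasible. For $(y,t)\in\mathbb R^2$, let $X_i=y+ti+g_1+\dots+g_i$. For feasible $z$, let $N_z(y,t)$ be the number of sign changes of $(X_i-z_i)_{i=0}^\ell$. This sequence has increments $t+\theta_i$, so $\int N_z\,dy=\sum_i|t+\theta_i|$. For large $S$ it follows that
$$\int_{-S}^S\!\int_{\mathbb R} N_z\,dy\,dt=\ell S^2+\sum_i\theta_i^2.\tag{20}$$

Now let $z$ be optimal. Discard the null set of $(y,t)$ for which some $X_i$ equals $0$, $a$ or $z_i$. Call $i$ *inner* if $0<i<\ell$ and $0<X_i<a$. At every other index, $X_i-z_i$ and $X_i-c_i$ have the same sign.

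We claim that each maximal stretch on which $X-z$ has constant sign contains an index that is not inner. This is clear if the stretch contains $0$ or $\ell$. For any other positive stretch, let $i$ be the first maximizer of $X-z$ on it. Then $t+\theta_i>0\ge t+\theta_{i+1}$. By (8), $z_i=a$, and so $X_i>a$. Negative stretches are symmetric, which proves the claim.

Thus deleting the inner indices does not change $N_z$. In $X-c$, all inner indices have positive sign. Hence $N_c-N_z$ is twice the number of pairs $i\le j-2$ with
$$X_i<c_i,\qquad X_{i+1},\dots,X_{j-1}\in(0,a),\qquad X_j<c_j.\tag{21}$$
In particular $N_c-N_z\ge0$, and (20) gives
$$F_\ell(u,v)=\sum_i(g_i-c_i+c_{i-1})^2-\iint(N_c-N_z)\,dy\,dt.$$

Take expectations and use Tonelli's theorem. To integrate the probability of (21) over $y$, change variables from $y$ to $X_{i+1}$. The first condition contributes $Q_{c_i+t}(X_{i+1})$. Each of the $j-i-2$ intermediate steps contributes $K_t$, and the last condition contributes $Q_{c_j-t}(X_{j-1})$. Summing over plateaus proves (19). ∎

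### C. The Proportional Regime

Fix $0<\epsilon<1$. Let the signs of $x_{i+1}-x_i$, $i\ge1$, be independent. Each is $0$ with probability $1-\epsilon$, and $+1$ or $-1$ with probability $\epsilon/2$ each. The signal in dimension $n$ consists of the first $n$ entries, and $P_m$ refers to the randomness of $A$ only.

An interior plateau has type $\kappa=1$ if it is a local maximum or minimum, and type $\kappa=0$ otherwise. By the symmetry $(z,g)\mapsto(a-z,-g)$, its term in (6) has the law of $F_\ell(0,\kappa a)$. Write
$$\mathrm{Av}[\psi]=\frac{\epsilon^2}2\sum_{\ell\ge1}\sum_{\kappa=0}^1(1-\epsilon)^{\ell-1}\psi(\ell,\kappa),$$
so that $\mathrm{Av}[1]=\epsilon$ and $\mathrm{Av}[\ell]=1$. With $B_t=(1-\frac\epsilon2)Q_t+\frac\epsilon2Q_{a+t}$, define
$$G(a)=1+\epsilon\Big(1-\frac\epsilon2\Big)a^2-2(1-\epsilon)\int_{\mathbb R}\big\langle B_t,\big(I-(1-\epsilon)K_t\big)^{-1}B_{-t}\big\rangle\,dt.\tag{22}$$
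With $Y_\ell$ as in Theorem 3(i) and $q=e^\tau$, define
$$\Lambda(\tau)=\begin{cases}\inf_{a>0}\mathrm{Av}[\log Y_\ell(0,\kappa a)],&\tau\ge0,\\ \sup_{a>0}\mathrm{Av}[\log Y_\ell(0,\kappa a)],&\tau\le0,\end{cases}\qquad\Lambda^*(\alpha)=\sup_{\tau\in\mathbb R}\{\alpha\tau-\Lambda(\tau)\}.$$

**Theorem 4.** The function $G$ has a unique minimizer $a_*$ on $[0,\infty)$, and $a_*>0$. Put
$$\alpha_*=G(a_*),\qquad\sigma^2=\mathrm{Av}[\mathrm{Var}\,F_\ell(0,\kappa a)]\big|_{a=a_*}-2\alpha_*.$$
For almost every signal, the following hold as $n\to\infty$.

(a) *Curve.* $\delta/n\to\alpha_*$.

(b) *Exponents.* If $m/n\to\alpha$, then
$$\tfrac1n\log(1-P_m)\to-\Lambda^*(\alpha)\quad\text{for }\alpha_*<\alpha<1,$$
$$\tfrac1n\log P_m\to-\Lambda^*(\alpha)\quad\text{for }\epsilon<\alpha<\alpha_*.$$
In both ranges, $0<\Lambda^*(\alpha)<\infty$.

(c) *Window.* We have $\sigma^2>0$ and
$$\sup_{1\le m\le n}\Big|P_m-\Phi\Big(\frac{m-D_*}{\sigma\sqrt n}\Big)\Big|\to0.$$

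*Proof. Averaging.* By the ergodic theorem, the number of interior plateaus with given $(\ell,\kappa)$, divided by $n$, tends almost surely to $\frac12\epsilon^2(1-\epsilon)^{\ell-1}$. Since $\mathrm{Av}[\ell]=1$, Scheffé's lemma shows that the two end plateaus have length $o(n)$ and that
$$\frac1n\sum_{j=1}^{s-1}\psi(\ell_j,\kappa_j)\to\mathrm{Av}[\psi]\quad\text{uniformly over }|\psi|\le C\ell.\tag{23}$$
We have $F_\ell\le\sum_i(g_i-c_i+c_{i-1})^2$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,F_\ell\le4\mathbb EF_\ell$. So (23) applies to $\mathbb EF_\ell$, $\mathrm{Var}\,F_\ell$ and $\mathcal E_\xi[F_\ell/2]$, locally uniformly in $a$.

The plateau mean $\bar\theta$ does not depend on $z$, and $\sqrt\ell\,\bar\theta$ is normal with variance $1$ and mean $\pm\kappa a/\sqrt\ell$. From $F_\ell\ge\ell\bar\theta^2$ we get
$$\mathbb EF_\ell\ge\kappa a^2/\ell,\qquad\mathcal E_\xi[F_\ell/2]\ge q^2\kappa a^2/(2\ell).$$
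As $\mathrm{Av}[\kappa/\ell]>0$, the optimal values of $a$ stay bounded. Therefore
$$D_*/n\to\min_{a\ge0}\mathrm{Av}[\mathbb EF_\ell(0,\kappa a)],\qquad\tfrac1n\log Z(e^\tau)\to\Lambda(\tau).\tag{24}$$

*Proof of (a).* Since $\mathbb EJ_\lambda/n\le1+a^2$, its almost sure limit is also the limit of its average over signals. We compute that average from (19).

The $c_i$ with $0<i<n$ are independent and equal $a$ with probability $\epsilon/2$. The event $x_{i+1}=\dots=x_j$ has probability $(1-\epsilon)^{j-i-1}$ and is independent of $c_i$ and $c_j$. Each integral in (19) is at most $(j-i+2a^2)/2$, by the same formula for a single plateau and $F_{j-i}\ge0$. So the pairs with $i=0$ or $j=n$ contribute $O(1)$ on average. Summing the Neumann series gives
$$\mathrm{Av}[\mathbb EF_\ell(0,\kappa a)]=G(a).$$

The quantity $F_\ell-\ell\bar\theta^2=\min_z\sum_i(\theta_i-\bar\theta)^2$ is convex in $a$, and $\mathbb E\ell\bar\theta^2=1+\kappa a^2/\ell$. Hence $G$ is strictly convex and tends to infinity. Keeping only the first term of the Neumann series, we have for small $a>0$
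$$G(a)\le1+a^2-2(1-\epsilon)\,a\int_{\mathbb R}\Phi(t-a)\Phi(-t-a)\,dt<1=G(0).$$
So $a_*$ is unique and positive. Part (a) follows from (24) and $0\le D_*-\delta\le1$.

*Proof of (b).* By Theorem 1 and (24),
$$\Lambda_n(\tau):=\tfrac1n\log\mathbb Ee^{\tau V}\to\Lambda(\tau).$$
Lemma 2 gives $0\le\Lambda_n''\le2$. Thus $\Lambda$ is finite, convex and differentiable on $\mathbb R$, with $\Lambda'(0)=\lim\delta/n=\alpha_*$. Under these conditions the Gärtner–Ellis theorem [21, Thm. 2.3.6] gives a large deviation principle for $V/n$ with rate $\Lambda^*$. This convex rate vanishes only at $\alpha_*$.

By (5), it remains to show that $\Lambda^*$ is finite on $[\epsilon,1]$, and hence continuous on $(\epsilon,1)$.

For $\tau\le0$, take $a=1$ and keep only the pattern with $N=1$ in (17). This gives $Y_\ell\ge q\phi(1)^\ell$, so $\Lambda(\tau)\ge\epsilon\tau-C$.

For $\tau\ge0$, let $e\in\mathbb R^n$ equal $-1$ on interior local maxima, $+1$ on interior local minima, and $0$ elsewhere. Every $w\in\partial f(x)$ satisfies $\|w\|_1\le2n$ and
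$$\langle e,w\rangle=-2\,\#\{j:\kappa_j=1\}=-(\epsilon+o(1))n.$$
So for large $n$, the cone $\mathcal C$ contains the cube $\{y:\|y-3e/\epsilon\|_\infty\le1\}$, whose Gaussian measure is at least $\exp(-Cn)$. Since $J=|g|^2$ on $\mathcal C$, (3) gives $\mathbb Eq^V\ge q^n\mathbb P(g\in\mathcal C)$. Hence $\Lambda(\tau)\ge\tau-C$.

These two bounds give $\Lambda^*\le C$ on $[\epsilon,1]$.

*Proof of (c).* The covariance identity and the chi-square deconvolution used here follow [10]. Let $\lambda=\lambda_n$ minimize $\mathbb EJ_\lambda$, so that $2\lambda_n\to a_*$. Let $\Pi$ be the projection onto $\lambda\partial f(x)$, and put $\theta(g)=g-\Pi g=\frac12\nabla J_\lambda$. For standard Gaussian vectors $g,g'$ with correlation $\rho$, the Gaussian covariance identity reads
$$\mathrm{Var}\,J_\lambda=4\int_0^1\mathbb E\langle\theta(g),\theta(g')\rangle\,d\rho.$$

We bound the integrand from below in two ways. First, $g$ and $g'$ are independent and identically distributed given their common part. So the integrand is at least $v:=|\mathbb E\theta|^2$, and $v\le D_*$.

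Second, $\partial_\lambda J_\lambda=-2\langle\theta,\Pi g\rangle/\lambda$, so optimality of $\lambda>0$ gives $\mathbb E\langle\theta,\Pi g\rangle=0$. It follows that $\mathbb E\langle\theta(g),g'\rangle=\rho D_*$. The projection inequality $\langle\theta(g),\Pi g'\rangle\le\langle\theta(g),\Pi g\rangle$ then shows that the integrand is at least $\rho D_*$.

Integrating the larger of the two bounds gives
$$\mathrm{Var}\,J_\lambda\ge2D_*+2v^2/D_*.$$
The plateau means of $\mathbb E\theta$ give $v\ge4\lambda^2\sum_{j=1}^{s-1}\kappa_j/\ell_j$. By (23) and continuity in $a$, $\mathrm{Var}\,J_\lambda/n\to\sigma^2+2\alpha_*$. Therefore
$$\sigma^2\ge2a_*^4\,\mathrm{Av}[\kappa/\ell]^2/\alpha_*>0.$$

The terms of (6) have fourth moments $O(\ell_j^4)$, and $\max_j\ell_j=O(\log n)$ almost surely. Lyapunov's theorem gives
$$(J_\lambda-D_*)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2+2\alpha_*).$$
The same limit holds for $J$, because $J_\lambda-J$ is nonnegative and has mean at most $1$.

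Finally, $J$ is chi-square with $V$ degrees of freedom, and $V/n\to\alpha_*$ in probability by (a) and Lemma 2. Conditioning on $V$ gives, for each real $\omega$,
$$\mathbb Ee^{\mathrm i\omega(J-D_*)/\sqrt n}=e^{-\alpha_*\omega^2}\,\mathbb Ee^{\mathrm i\omega(V-D_*)/\sqrt n}+o(1).$$
So $(V-D_*)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$. The limit law is continuous, so the distribution functions converge uniformly. Part (c) follows from (5). ∎

## IV. Conclusion

The one-parameter minimization that Zhang, Xu, Cai and Lai used to locate the TV phase transition also determines its generating function, up to a shift of one measurement. This holds for every finite convex penalty and yields matching bounds on the probabilities of failure and of success. For one-dimensional TV we obtained the recovery probability exactly. For random jumps of any density we obtained the curve, the Gaussian window and both error exponents. The TV formulas are not elementary and need numerical quadrature, but they involve no simulation. Evaluating $Z(q)$ for images remains open.
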